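# A Complexity Classification of Cooperative Multi-Agent Reinforcement Learning Based on Its Coupling Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed reinforcement learning algorithms for cooperative agents exploit a state graph, an observation graph and a reward graph, and they typically guarantee only a stationary point. We determine how hard the global optimum is as a function of these graphs. We fix the graphs, on any number of agents, and assume that two agents joined by an observation edge appear together in some transition or reward. Optimal control of finite systems is then in P, NP-complete, PSPACE-complete or NEXP-complete, and a simple graphical test tells which. Allowing an inverse polynomial error never changes the answer. The problem escapes NEXP-hardness when the information sets in each component form a sunflower, and is NEXP-hard in every other case. In particular, three agents with independent dynamics, a joint reward and nested observations already attain the complexity of general decentralized control. With no assumption on the graphs, we also characterize when a near-optimal policy can be learned in polynomial time, provided $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

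## I. Introduction

Cooperative multi-agent reinforcement learning (MARL) asks a team of agents, each seeing part of a system, to maximize the sum of their rewards. In networked applications the agents interact sparsely, and much recent work turns this sparsity into scalable algorithms [1]–[3]. Jing et al. [1] separated the interactions into a state graph, an observation graph and a reward graph. From these they built a local value function (LVF) for each agent, and they showed that zeroth-order ascent on the LVFs approaches a stationary point of a smoothed objective. They also noted that such a point need not be optimal. Two questions remain: (i) for which graphs can a globally near-optimal policy be found efficiently; and (ii) when it cannot, how does the difficulty depend on the graphs?

On the first question, complexity theory has settled individual cases. Markov decision processes (MDPs) are in P, and partially observable ones are PSPACE-complete [4]. General decentralized MDPs are NEXP-complete [5], even to approximate [6]. With independent transitions and observations they are NP-complete [7], [8], while several small relaxations of independence restore NEXP-completeness [9]. These results do not tell us the complexity of a prescribed network.

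On the second question, control theory offers sufficient conditions for useful structure. Partially nested information makes linear-quadratic-Gaussian teams tractable [10]. The common information approach yields dynamic programs [11], notably for control sharing [12] and broadcast systems [13]. Planning and learning algorithms for quasi-classical structures have recently been obtained under further conditions [14]. To our knowledge, there has been no converse identifying all the networks on which such a simplification is possible. The closest classification is that of Finkbeiner and Schewe [15] for a different problem, the decidability of distributed synthesis from temporal logic.

In this paper we answer both questions for finite systems. Our contributions are as follows.

(i). We classify all triples of graphs that satisfy Assumption 1 into four complexity classes (Theorem 1). The assumption holds for all state and observation graphs when the team has a common reward. The upper bounds are for exact optimization and the lower bounds are for approximation.

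(ii). We show that a common information recursion runs in polynomial space when certain sets of agents form a sunflower. Every other network contains one of two small obstructions, and each obstruction forces NEXP-hardness.

(iii). One obstruction involves no signaling at all. We show that an agent can use a sum-check argument to imitate a missing communication link. Consequently, partially nested systems with three agents are NEXP-hard to approximate.

(iv). For arbitrary graphs, we determine when a polynomial-time learner can compete with the policies used in [1] (Theorem 2).

Section II formulates the problem, and Section III states the classification. Sections IV and V give the upper and lower bounds. Section VI treats learning, Section VII gives examples, and Section VIII concludes. The proofs are in Appendices A and B.

**Notation:** All graphs are directed, on the vertex set $\mathcal V=\{1,\dots,N\}$. For a graph $\mathcal G_X$, the set $\mathcal I_i^X$ consists of $i$ and its in-neighbors. We write $\mathcal G_{SO}=\mathcal G_S\cup\mathcal G_O$, and similarly $\mathcal G_{SR}$ and $\mathcal G_{SOR}$. A *component* is a weakly connected component. For $Q\subseteq\mathcal V$, we write $s_Q=(s_i)_{i\in Q}$. The symbol $\oplus$ denotes bitwise addition modulo 2.

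## II. Multi-Agent Reinforcement Learning over Three Graphs

An *architecture* is a triple $\mathcal G=(\mathcal G_S,\mathcal G_O,\mathcal G_R)$ of state, observation and reward graphs. It is fixed, so $N$ is a constant. Following [1], an *instance* on $\mathcal G$ consists of:

- finite state and action sets $\mathcal S_i$ and $\mathcal A_i$, and an initial state $s(0)$;
- rational transition tables $\mathcal P_i(s_i'\mid s_{\mathcal I_i^S},a_{\mathcal I_i^S})$, from which the next local states are drawn independently;
- rational reward tables $r_i(s_{\mathcal I_i^R},a_{\mathcal I_i^R})\in[-1,1]$;
- a rational discount factor $\gamma\in(0,1)$ and a horizon $T$ written in unary.

Agent $i$ observes the states of the agents in $\mathcal I_i^O$. A policy $\pi$ specifies $a_i(t)$ as a function of $s_{\mathcal I_i^O}(0),\dots,s_{\mathcal I_i^O}(t)$. It is *reactive* if it uses only $t$ and the current observation, and *stationary reactive* if it does not use $t$ either. The objective is

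$$J(\pi)=\mathbb E\sum_{t=0}^{T-1}\gamma^t\sum_{i\in\mathcal V}r_i\big(s_{\mathcal I_i^R}(t),a_{\mathcal I_i^R}(t)\big),\qquad J^*=\max_\pi J(\pi).$$

Randomization cannot increase $J^*$, because the random seed can be fixed at its best value. We study two problems.

- $\mathrm{EXACT}(\mathcal G)$: given an instance and a rational $J_0$, decide whether $J^*\ge J_0$.
- $\mathrm{APPROX}(\mathcal G)$: given also $1/\epsilon$ in unary, distinguish $J^*\ge J_0$ from $J^*\le J_0-\epsilon$.

We call $\mathcal G$ *complete* for a complexity class if $\mathrm{EXACT}(\mathcal G)$ belongs to the class and $\mathrm{APPROX}(\mathcal G)$ is hard for it.

Two agents are *linked* if some set $\mathcal I_h^S$ or $\mathcal I_h^R$ contains both.

**Assumption 1.** The endpoints of every observation edge are linked.

This holds if one reward involves all agents. It also holds if every observation edge is a state or reward edge, as in all the examples of [1]. Some such condition is needed for Theorem 1: without state and reward edges, the problem is in P whatever the observation graph is.

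**Remark 1** (Infinite Horizon). Our results also apply to approximating the infinite-horizon objective of [1], with a bound on $1/(1-\gamma)$ given in unary. Truncation at a polynomial horizon changes that objective by at most $\epsilon/3$. Conversely, our hard instances pay no reward after their horizon and have polynomial $1/(1-\gamma)$.

## III. Views, Sunflowers and the Classification

Define

$$O_i=\mathcal I_i^O,\qquad U_j=\bigcup_{i\in\mathcal I_j^S}O_i .$$

The set $O_i$ is what agent $i$ sees. The set $U_j$ is what the transition of $j$ can depend on, through states or through actions. Note that $j\in O_j\subseteq U_j$. We call these sets *views*, and count equal sets as one view. Each view lies in one component of $\mathcal G_{SO}$.

A set $Q$ is an *observation clique* if $Q\subseteq O_i$ for all $i\in Q$. A component of $\mathcal G_{SO}$ is a *sunflower* if every agent that belongs to two different views of the component belongs to all of them. Consider three conditions:

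- **(C1)** Every component of $\mathcal G_{SOR}$ is an observation clique.
- **(C2)** Every component of $\mathcal G_{SO}$ is an observation clique.
- **(C3)** Every component of $\mathcal G_{SO}$ is a sunflower.

Each condition implies the next, and each can be checked in time polynomial in $N$.

**Theorem 1.** Under Assumption 1, the following statements hold.

(i). If (C1) holds, then $\mathrm{EXACT}(\mathcal G)$ is in P.

(ii). If (C2) holds and (C1) fails, then $\mathcal G$ is NP-complete.

(iii). If (C3) holds and (C2) fails, then $\mathcal G$ is PSPACE-complete.

(iv). If (C3) fails, then $\mathcal G$ is NEXP-complete.

**Remark 2** (Running Time). Enumerating policies takes time doubly exponential in $T$. Under (C3), singly exponential time suffices. For the architectures in (iv) it does not suffice even for approximation, unless $\mathrm{EXP}=\mathrm{NEXP}$. For them, deterministic polynomial time is ruled out unconditionally.

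## IV. Planning Based on Common Information

Let $Q$ be a sunflower, and let its *core* $C$ be the intersection of its views. The views other than $C$ have the form $C\cup B_1,\dots,C\cup B_k$, where the *petals* $B_l$ partition $Q\setminus C$. Group $0$ consists of the agents with $O_i=C$, and group $l\ge1$ of those with $O_i=C\cup B_l$.

**Lemma 1.** Let $Q$ be a sunflower and let $\lambda_t(s_Q,a_Q)$ be rational weights. Then

$$\Lambda(\pi)=\sum_{t<T}\mathbb E\,\lambda_t\big(s_Q(t),a_Q(t)\big)$$

has a maximizer in which each group $l\ge1$ uses only the history of $s_C$ and the current value of $s_{B_l}$. The maximum can be computed in polynomial space.

The argument is that of [11]–[13], adapted to our model. Rewards may still couple different components. We handle this by optimizing over the polytopes of their state-action marginals.

**Lemma 2.** For every architecture, $\mathrm{EXACT}(\mathcal G)$ is in NEXP. It is in PSPACE under (C3), in NP under (C2), and in P under (C1).

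## V. Hardness via Audited Streams

### A. Tests

A *test* is a system with the same agents and observation sets, a fixed initial state, a horizon $H$ and no rewards. The state $s_j(t+1)$ is drawn, independently over $j$, from a time-dependent *kernel* that reads $a_j(t)$ and all of $s_{U_j}(t)$. Actions in a test are called *moves*. Some local states are marked, and the test *rejects* if some $s_j(H)$ is marked. Let $\beta$ be the least rejection probability over all policies.

**Lemma 3.** Under Assumption 1, a test can be converted in polynomial time into an instance with $J^*\le-\beta/2$, and with $J^*=0$ if $\beta=0$. Assumption 1 is unnecessary if each kernel $j$ reads only the states of agents in $O_j$ that are linked with $j$.

It therefore suffices to build tests in which $\beta$ is either zero or at least inverse polynomial. Each local state will consist of a constant number of registers of logarithmic length, so all tables have polynomial size. Agents without a role have trivial states, and kernels ignore all moves that are not mentioned.

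### B. Audited Streams

A register of $s_j$ is *sealed by* $k\in U_j$ if at time $t$ it holds its content $\oplus\,\kappa(t)$. The keys $\kappa(t)$ are independent uniform strings, used for this register only and drawn by the kernel of $k$. The state $s_k(t)$ contains $\kappa(t)$ and $\kappa(t+1)$, and an idle first step draws the initial keys. Thus the kernel of $j$ can write to the register, and any agent or kernel that reads both $s_j$ and $s_k$ can recover its content.

A pair of agents $(\ell,u)$, possibly equal, is *audited* if

$$u\in O_\ell\quad\text{and}\quad\{\ell,u\}\subseteq U_m\not\subseteq O_\ell\ \text{ for some }m. \tag{1}$$

Fix such an $m$ and an agent $w\in U_m\setminus O_\ell$. An *audited stream* has two parts.

*The stream.* At prescribed times, symbols of constant length are written to a register of $s_\ell$ sealed by $u$. Its content is zero at other times. Each symbol is either a move of $\ell$ or a uniform *coin* drawn by the kernel of $\ell$. The stream is *valid* if its bits satisfy a given 3-CNF formula with $M$ clauses.

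*The audit.* Before the stream starts, the kernel of $m$ draws $c$ uniformly from $\{0,\dots,M\}$ and keeps it in an *audit register* sealed by $w$. If $c\ge1$, it also records there the variables of clause $c$ as they pass. In the last step of the test it rejects if that clause is violated. If $c=0$, it records nothing.

The hidden random clause is the device of [4]. One-time pads play a similar role in [15].

**Lemma 4.** Consider a test with an audited stream and possibly further checks. Suppose that, until $\ell$ has made its last move in the stream, everything it observes apart from the audit register is determined by its own moves and by random draws other than $c$ and the audit keys. Let $E$ be the event that the stream is invalid or a further check rejects. Then every policy satisfies

$$\Pr[\text{reject}]\ \ge\ \frac{\Pr[E\mid c=0]}{M+1}.$$

### C. Two Forks

We now define the obstructions, borrowing the word "fork" from [15]. The agents named in a fork may coincide whenever its conditions allow.

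- A *signaling fork* is an audited pair $(\ell,u)$ together with agents $f,j$ such that
$$u\notin O_f,\qquad j\in O_f,\qquad\{\ell,u\}\subseteq U_j .$$
- A *silent fork* is an audited pair $(\ell,\ell)$ together with agents $f,p$ such that
$$\{\ell,f\}\subseteq O_p,\qquad \ell,p\notin O_f,\qquad\text{and either }p=\ell\text{ or }p\notin O_\ell .$$

In a signaling fork, the kernel of $j$ can reveal a chosen part of the stream to $f$. In a silent fork there need not be any way to reach $f$.

**Lemma 5.** The following statements hold for every architecture.

(i). If (C2) fails, then some pair $(\ell,\ell)$ is audited.

(ii). If (C3) fails, then there is a signaling fork or a silent fork.

**Lemma 6.** If some component of $\mathcal G_{SR}$ is not an observation clique, then $\mathrm{APPROX}(\mathcal G)$ is NP-hard. In the yes-instances of the reduction, a stationary reactive policy is optimal.

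**Lemma 7.** Under Assumption 1, an audited pair makes $\mathrm{APPROX}(\mathcal G)$ PSPACE-hard.

**Lemma 8.** Under Assumption 1, a signaling fork makes $\mathrm{APPROX}(\mathcal G)$ NEXP-hard.

**Lemma 9.** Under Assumption 1, a silent fork makes $\mathrm{APPROX}(\mathcal G)$ NEXP-hard.

**Remark 3** (Hardness without Signaling). Two-prover proof systems for NEXP ask the provers correlated questions. With independent questions, one-round systems have only the power of the class AM [16]. The reduction of [5] uses independent questions, but it penalizes an exponentially rare coincidence. In a silent fork the observations of $\ell$ and $f$ may be independent, so one might expect approximation to be easier.

The proof of Lemma 9 lets $p$ convert a claim about the question held by $\ell$, one coordinate at a time, into a claim about the random question drawn by $f$. The conversion uses the idea behind sum-check [17], and it is related to query reduction for interactive PCPs [18].

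## VI. Consequences for Learning

Consider the infinite-horizon objective. A *learner* knows the rewards and may sample each $\mathcal P_i$ at arguments of its choice. It may be centralized, which covers every communication graph. It is *efficient* if, with probability at least $2/3$, it outputs circuits for local policies whose value is at least that of the best stationary reactive policy minus $\epsilon$. Its running time must be polynomial in the size of the tables, $1/(1-\gamma)$ and $1/\epsilon$.

**Theorem 2.** Let $\mathcal G$ be any architecture. If every component of $\mathcal G_{SR}$ is an observation clique, then an efficient learner exists. Otherwise none exists, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The obstacle is computational, since polynomially many samples suffice to estimate all the tables. The classification also tells us when a compact policy class is adequate for the finite-horizon problem.

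**Corollary 1.** Under Assumption 1, the following statements hold.

(i). Every instance has an optimal reactive policy if and only if (C2) holds.

(ii). Suppose that every instance has $\epsilon$-optimal policies computed by circuits of size polynomial in the instance size and $1/\epsilon$. If (C2) fails, then $\mathrm{PSPACE}=\mathrm{MA}$. If (C3) fails, then $\mathrm{NEXP}=\mathrm{MA}$.

## VII. Examples

**Example 1.** Take two linked agents. The problem is in P if they observe each other, and PSPACE-complete if exactly one observes the other. With no observation edge, it is NEXP-complete if there is a state edge and NP-complete otherwise.

**Example 2.** Take three agents with no state edges and one reward that involves all of them. Each row below adds observation edges to the previous row.

| $O_1$ | $O_2$ | $O_3$ | Complexity |
|---|---|---|---|
| $\{1\}$ | $\{2\}$ | $\{3\}$ | NP-complete |
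| $\{1\}$ | $\{2\}$ | $\{1,3\}$ | PSPACE-complete |
| $\{1\}$ | $\{2\}$ | $\{1,2,3\}$ | NEXP-complete |
| $\{1\}$ | $\{1,2\}$ | $\{1,2,3\}$ | NEXP-complete |
| $\{1\}$ | $\{1,2,3\}$ | $\{1,2,3\}$ | PSPACE-complete |
| $\{1,2,3\}$ | $\{1,2,3\}$ | $\{1,2,3\}$ | in P |

All six architectures are partially nested. So that property alone is compatible with each of the four classes, and complexity is not monotone in the observation graph.

**Example 3.** In the ring of [1, Example 3], with $N\ge4$ even, each odd agent drives its two neighbors and is observed by them. Every LVF involves at most five agents. However, agent 1 belongs to the distinct views $O_1$ and $O_2$ but not to $O_3$. This architecture is therefore NEXP-complete. Small LVFs make gradients cheap to estimate, but they do not limit the worst-case difficulty of the global optimum.

## VIII. Conclusions

Under Assumption 1, the three coupling graphs place cooperative MARL in one of four complexity classes, and exact and approximate optimization fall in the same class. Sunflowers are the only architectures that escape the NEXP-hardness reductions. Lemma 2 and Theorem 2 hold for all graphs. We have not located the PSPACE and NEXP boundaries when Assumption 1 fails, where agents can act as relays whose honesty no reward or transition checks directly. Correlated initial states would add a fourth kind of coupling and are also left open.

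## Appendix A: Proofs of Lemmas and Theorems

We use three published facts.

**(F1)** [19]. Every language in PSPACE has a protocol in which polynomially many prover bits and public fair coins alternate, followed by a polynomial-time predicate on the transcript. For a member, some prover is always accepted. For a non-member, every prover is rejected with probability at least $1/2$.

**(F2)** [20], [21, Ch. 11]. For every language in NEXP there are a constant $q$ and a polynomial-time verifier as follows. From a random string $\rho$, the verifier computes positions $z^1(\rho),\dots,z^q(\rho)\in\{0,1\}^n$ and a predicate on $\{0,1\}^q$. For a member, there is a proof $\Pi:\{0,1\}^n\to\{0,1\}$ whose values at these positions are accepted for every $\rho$. For a non-member, every $\Pi$ is rejected for at least half of the strings $\rho$.

**(F3)** [22, Thm. 10.2]. A rational polytope is described by integer inequalities whose bit length is polynomial in the dimension and in the largest bit length of a vertex.

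*Proof of Lemma 1.* Say that the transition of $j$ has type $l$ if $U_j=C\cup B_l$, where $B_0=\varnothing$. Let $K_l$ be the product of the transition probabilities of type $l$. Since $O_i\subseteq U_j$ for $i\in\mathcal I_j^S$, the factor $K_l$ involves only the current and next states in $C\cup B_l$ and the actions of groups $0$ and $l$.

Fix $l\ge1$ and the policies of all other groups. The agents of group $l$ have the same view and can be treated as one agent. Write $h$ for the core history up to time $t$, $x_t$ for $s_{B_l}(t)$, and $a_t$ for the action of group $l$. Multiply $\lambda_t$ by all factors $K_{l'}$ with $l'\ne l$ from the steps before $t$, and sum over the histories of the other petals. The result is a function $\psi_t(h,x_t,a_t)$ that does not depend on the policy of group $l$. Moreover,

$$\Lambda=\sum_{t<T}\ \sum_{h,\,x_1,\dots,x_t}\Big(\prod_{\tau<t}K_l(\tau)\Big)\psi_t(h,x_t,a_t),$$

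where $K_l(\tau)$ is the factor for step $\tau$. Put $W_T=0$ and

$$W_t(h,x)=\max_a\Big\{\psi_t(h,x,a)+\sum_{s_C',\,x'}K_l(s_C',x'\mid h,x,a)\,W_{t+1}\big((h,s_C'),x'\big)\Big\}.$$

Because $K_l\ge0$, backward induction shows that the maximizing actions are optimal among all history-dependent choices. They depend only on $(h,x)$. Starting from an optimal policy and applying this replacement for $l=1,\dots,k$ proves the first claim.

A policy of this form chooses a *prescription* for each core history. A prescription is a map $g$ from $s_Q$ to $a_Q$ in which the actions of group $l$ depend only on $s_{B_l}$. For a nonnegative measure $\nu$ on the states of $Q$ and a core state $y$, let

$$\nu^{g,y}(s')=\mathbf 1\{s_C'=y\}\sum_s\nu(s)\prod_{j\in Q}\mathcal P_j\big(s_j'\mid s,g(s)\big).$$

If $\nu(s)$ is the joint probability of a core history and the current state $s$, then $\nu^{g,y}$ is the same quantity for that history extended by $y$. Hence $\max\Lambda=V_0(\nu_0)$, where $\nu_0$ is the point mass at $s_Q(0)$, $V_T=0$, and

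$$V_t(\nu)=\max_g\Big\{\sum_s\nu(s)\lambda_t(s,g(s))+\sum_yV_{t+1}(\nu^{g,y})\Big\}.$$

The recursion has depth $T$, and its prescriptions, measures and values have polynomial bit length. Depth-first evaluation uses polynomial space. ∎

*Proof of Lemma 2.* In general, we can guess a policy table and sum over all trajectories in exponential time. Under (C1), the components of $\mathcal G_{SOR}$ are separate fully observed MDPs of polynomial size, and backward induction solves them.

For the other cases, note that the components $Q$ of $\mathcal G_{SO}$ evolve independently under every policy. Let $\mu^Q_t$ be the law of $(s_Q(t),a_Q(t))$, and let $\mu^Q=(\mu_t^Q)_{t<T}$. Then

$$J=\sum_{t<T}\gamma^t\sum_{s,a}\Big(\sum_ir_i(s,a)\Big)\prod_Q\mu_t^Q(s_Q,a_Q), \tag{2}$$

which is linear in each $\mu^Q$ separately.

Under (C2), fixing all components but one leaves a fully observed MDP with time-dependent rewards. We can therefore make an optimal policy reactive, one component at a time. A reactive policy can be guessed and evaluated in polynomial time.

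Under (C3), let $\mathcal M_Q$ be the convex hull of the vectors $\mu^Q$ of deterministic policies. The maximum of (2) over $\prod_Q\mathcal M_Q$ is attained at a tuple of vertices, so it equals $J^*$. All vertices lie on a grid of mesh $D^{-T}$, where $D$ is a common denominator of the joint transition probabilities and has polynomial bit length.

By (F3), a grid point $\mu$ belongs to $\mathcal M_Q$ if and only if $\langle\lambda,\mu\rangle\le\max_\pi\Lambda(\pi)$ for all integer $\lambda$ of a certain polynomial bit length. By Lemma 1, this can be checked in polynomial space. We enumerate all tuples of grid points, discard those outside $\prod_Q\mathcal M_Q$, and maximize (2). ∎

*Proof of Lemma 3.* Add a flag bit and a clock that stops at $H+1$ to every local state. Add to the action of agent $i$ a *report* of the test state $s_k$ for every $k\in O_i$ that is linked with $i$. When the kernel of $j$ needs $s_k$, it uses the report of a fixed $i\in\mathcal I_j^S$ that reports $s_k$. Such an $i$ exists under either hypothesis of the lemma. The resulting transitions respect $\mathcal G_S$.

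Reports made at times $t<H$ are checked as follows. If $i,k\in\mathcal I_h^R$, a false report of $s_k$ by $i$ penalizes $h$ immediately. If $i,k\in\mathcal I_h^S$, it sets the flag of $h$, which penalizes $h$ at time $t+1$. A marked state at time $H$ penalizes its owner. A penalized agent receives $-1$, and all other rewards are zero. Take $T=H+1$ and $\gamma=1-1/(2H)$, so that $\gamma^t\ge1/2$ for $t\le H$.

If $\beta=0$, a policy that is never rejected earns $0$ with truthful reports. Conversely, let $\pi$ be any policy for the instance. Define a test policy by running $\pi$ on the observed history, with the correct clock and all flags clear, and discarding the reports. The two processes can be coupled to agree until the first false report. A false report causes a penalty, and so does a rejection with no false report. Hence $\pi$ is penalized with probability at least $\beta$, and $J(\pi)\le-\beta/2$. ∎

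*Proof of Lemma 4.* Fix $c$ and all random draws other than the audit keys. The content of the audit register at time $t$ depends only on $c$ and earlier symbols. By the hypothesis, it does not depend on the audit keys with index $t$ or larger. So the map from these keys to the sealed values of the register is a triangular bijection.

The sealed values are therefore uniform and independent of $c$ and the other draws. The stream is a function of the sealed values and the other draws, so it is independent of $c$. It follows that

$$(M+1)\Pr[\text{reject}]\ge\Pr[\text{a further check rejects}\mid c=0]+\sum_{k=1}^M\Pr[\text{clause }k\text{ is violated}\mid c=0].$$

The right side is at least $\Pr[E\mid c=0]$. ∎

*Proof of Lemma 6.* The graph of linked pairs has the same components as $\mathcal G_{SR}$. Among pairs $\ell,w$ in one component with $w\notin O_\ell$, choose one at the least distance $d$ in this graph. Let $\ell=v_0,\dots,v_d=w$ be a shortest path.

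Suppose first that $d\ge2$ or $\ell\in O_w$. Then each $v_k$ observes $v_{k-1}$, by minimality if $d\ge2$. Given a 3-CNF formula with $M$ clauses, let $\ell$ write an assignment, one bit per step, and let each kernel on the path copy the bit of its predecessor. The kernel of $w$ draws a clause at the start and rejects at the end if it is violated.

Agent $\ell$ observes only copies of its own moves, so it writes a fixed string. Thus $\beta\ge1/M$ for an unsatisfiable formula, and $\beta=0$ for a satisfiable one. The last sentence of Lemma 3 applies. In the satisfiable case, the moves depend only on the clock and the reports only on the current observation.

Otherwise $\ell$ and $w$ are linked and neither observes the other. We use a static team problem in the spirit of [23]. Given a graph on $n$ vertices, each of the two agents draws an independent uniform vertex and then chooses one of three colors. They fail if equal vertices get different colors or adjacent vertices get the same color. The reward or transition that links them charges $-1$ for failure, directly or through a flag one step later. Take $T=3$ and $\gamma=1/2$.

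A proper coloring gives a stationary reactive policy of value $0$. If there is none, the two agents either use different colorings or the same improper one. Then $J^*\le-1/(4n^2)$. ∎

In the next three proofs we enforce a polynomial-time predicate on a stream in the standard way. The stream is extended by one move for each gate of a circuit for the predicate. The formula states that these moves are the true gate values and that the circuit accepts.

*Proof of Lemma 7.* Let the stream be a transcript of (F1), with the prover's bits as moves, followed by the gate values. For a member, $\beta=0$. For a non-member, condition on $c=0$ and on all keys. The policy of $\ell$ is then a prover, so the stream is invalid with probability at least $1/2$. Lemma 4 gives $\beta\ge1/(2M+2)$, and Lemma 3 completes the reduction. ∎

Lemmas 8 and 9 use the following stream, based on (F2) and the two-prover simulation of a proof oracle [24]:

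1. coins $\rho$;
2. one move $\alpha\in\{0,1\}^q$;
3. one coin $b\in\{1,\dots,q\}$;
4. moves giving the gate values;
5. moves giving $z\in\{0,1\}^n$ and $v\in\{0,1\}$, in an order specified below.

The predicate requires that the verifier accept $\alpha$ on $\rho$, that $z=z^b(\rho)$, and that $v=\alpha_b$. Each triple $(\rho,\alpha,b)$ determines a *correct continuation*, consisting of these values of $z$ and $v$ and the true gate values. Every valid stream uses it. For a member, $\ell$ sets $\alpha_k=\Pi(z^k(\rho))$ and plays the correct continuation, so the stream is always valid.

*Proof of Lemma 8.* The bits of $z$ come first, and the kernel of $j$ unseals and displays them. Then $\ell$ chooses $v$, and in the same step $f$ chooses a bit $v'$, which is stored in $s_f$. Finally, the kernel of $j$ displays $v$, and the kernel of $f$ rejects if $v\ne v'$. The fork permits all these reads, and the hypothesis of Lemma 4 holds. For a member, $f$ answers $\Pi(z)$, so $\beta=0$.

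For a non-member, fix a policy and condition on $c=0$ and on the audit keys. Agent $f$ does not see the stream keys, but it may see the sealed stream. Since $\ell$ knows each key before it moves, it can try to signal through the sealed values. We show that this cannot remove the gap.

Split the stream keys into $(\kappa_-,\kappa,\kappa_+)$, used before, for and after $\alpha$. The move $\alpha$ is a function of $(\rho,\kappa_-,\kappa)$. Let $e_-$ be the sealed values before $\alpha$. Let $e_+$ be the sealed values that would follow $\alpha$ if the correct continuation were played. The map

$$(\rho,\kappa_-,\kappa,b,\kappa_+)\mapsto(\rho,e_-,\kappa,b,e_+)$$

is a bijection, so the variables on the right are independent and uniform. Fix $e_-$ and $e_+$. Then $\alpha=\alpha(\rho,\kappa)$, and on a valid stream

$$v'=\Pi_e\big(z^b(\rho)\big),\qquad e=\alpha\oplus\kappa,$$

for functions $\Pi_e:\{0,1\}^n\to\{0,1\}$ determined by the policy of $f$.

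The verifier rejects $\Pi_0$ for at least half of the strings $\rho$. Fix such a $\rho$. Call $\kappa$ *good* if the verifier accepts $\alpha$ and $\alpha_k=\Pi_e(z^k(\rho))$ for all $k$. A good key has $e\ne0$. It is also determined by $e$, because

$$\kappa=e\oplus\big(\Pi_e(z^k(\rho))\big)_{k\le q}.$$

Hence at least one of the $2^q$ keys is not good. For that key, at least one value of $b$ makes the stream invalid or gives $v\ne v'$. Therefore $\Pr[E\mid c=0]\ge1/(q2^{q+1})$, and Lemmas 4 and 3 complete the reduction. ∎

*Proof of Lemma 9.* Let $\mathbb F$ be a field with $2n\le|\mathbb F|\le4n$. The bit $v$ comes first, and the kernel of $p$ stores the claim $y_0=v$. For $k=1,\dots,n$, the following happen in order.

1. Agent $\ell$ emits $z_k$.
2. Agent $p$ chooses an affine function $g_k:\mathbb F\to\mathbb F$. Its kernel stores $g_k$ and records a failure unless $g_k(z_k)=y_{k-1}$.
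3. The kernel of $f$ draws a uniform $x_k\in\mathbb F$.
4. The kernel of $p$ replaces the claim by $y_k=g_k(x_k)$.

At the end, $f$ chooses $y\in\mathbb F$, which is stored in $s_f$. The kernel of $p$ rejects if it has recorded a failure or if $y\ne y_n$. Only the values of the current round are stored. The hypothesis of Lemma 4 holds because $p=\ell$ or $p\notin O_\ell$.

For a member, let $\tilde\Pi:\mathbb F^n\to\mathbb F$ be the multilinear extension of $\Pi$. Agent $p$ observes $\ell$, so it knows $z=z^b(\rho)$ before the first round. It plays

$$g_k(X)=\tilde\Pi(x_1,\dots,x_{k-1},X,z_{k+1},\dots,z_n),$$

and $f$ answers $\tilde\Pi(x)$. All checks pass, so $\beta=0$.

For a non-member, fix a policy and condition on $c=0$ and on all keys. Since $f$ observes neither $\ell$ nor $p$, its answer is $\Phi(x)$ for some function $\Phi:\mathbb F^n\to\mathbb F$. We assume nothing about the degree of $\Phi$. A *sender* is a rule that chooses each $g_k$ from $x_1,\dots,x_{k-1}$. For fixed $z$ and $v$, let $\sigma(z,v)$ be the largest probability with which a sender passes all the checks of $p$ against $\Phi$. We claim that

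$$\sigma(z,0)+\sigma(z,1)\le1+n/|\mathbb F|\le3/2. \tag{3}$$

Run optimal senders for $v=0$ and $v=1$ on the same $x$. If both pass, their claims start out different and both end at $\Phi(x)$. So in some round $k$ their claims differ before the round and agree after it. Their affine functions in that round differ at $z_k$ and agree at $x_k$. These functions are chosen before $x_k$ is drawn, so this has probability at most $1/|\mathbb F|$ for each $k$. Thus both senders pass with probability at most $n/|\mathbb F|$, which proves (3).

Let $\Pi^*(z)$ be a bit $v$ that maximizes $\sigma(z,v)$. By (3), the other bit has $\sigma\le3/4$. For at least half of the strings $\rho$, the verifier rejects $\Pi^*$. Under our conditioning, $\alpha$ is a function of $\rho$. So for each such $\rho$, either $\alpha$ is rejected or $\alpha_k\ne\Pi^*(z^k(\rho))$ for some $k$.

In the first case the stream is invalid. In the second case $b=k$ with probability $1/q$. Given $\rho$ and this $b$, the policy of $p$ is a sender. The probability that the stream is valid and all checks pass is then at most $\sigma(z^b(\rho),\alpha_b)\le3/4$. Therefore $\Pr[E\mid c=0]\ge1/(8q)$, and Lemmas 4 and 3 complete the reduction. ∎

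*Proof of Theorem 1.* Lemma 2 gives the upper bounds. Under Assumption 1, the graphs $\mathcal G_{SOR}$ and $\mathcal G_{SR}$ have the same components, so Lemma 6 gives the lower bound in (ii). Lemmas 5(i) and 7 give the lower bound in (iii). Lemmas 5(ii), 8 and 9 give the lower bound in (iv). ∎

*Proof of Theorem 2.* The components of $\mathcal G_{SR}$ are MDPs of polynomial size with separate dynamics and rewards. A near-optimal stationary policy for each can be learned in polynomial time [25]. If every component is an observation clique, the agents can implement these policies.

Otherwise, run an efficient learner on a simulated instance from Lemma 6, with accuracy one third of the gap. Estimate the value of its output to within one sixth of the gap by polynomially many simulations. This distinguishes yes-instances from no-instances, and repetition makes the error small. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

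*Proof of Corollary 1.* (i). Sufficiency was shown in the proof of Lemma 2. If (C2) fails, Lemma 5(i) gives an audited pair. Let the stream consist of a coin and, three steps later, a move that must equal it. A policy with memory is never rejected, so Lemma 3 gives $J^*=0$.

At the time of the move, the current observation of $\ell$ is independent of the coin. A reactive test policy therefore produces an invalid stream with probability $1/2$. The proof of Lemma 3 turns reactive policies of the instance into reactive test policies. By Lemma 4, all of them have negative value.

(ii). Merlin sends circuits for a near-optimal policy, and Arthur estimates its value by simulation. Every language that reduces to $\mathrm{APPROX}(\mathcal G)$ is then in MA, and Theorem 1 gives the claim. ∎

## Appendix B: Properties of Views

This appendix proves Lemma 5. For every edge $(i,j)$ of $\mathcal G_{SO}$, both endpoints lie in $U_j$. Since $O_m\subseteq U_m$, any view may take the place of $U_m$ in (1). Also, if $(\ell,u)$ is audited, then so is $(\ell,\ell)$.

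*Proof of Lemma 5(i).* Suppose that no pair $(\ell,\ell)$ is audited. Then $i\in U_j$ implies $U_j\subseteq O_i$. For an edge $(i,j)$ of $\mathcal G_{SO}$, this gives $O_j\subseteq O_i$. In particular $j\in U_i$, which gives $O_i\subseteq O_j$. So $O_i$ is constant on each component. Since $i\in O_i$, condition (C2) holds. ∎

*Proof of Lemma 5(ii).* Suppose that there is no fork of either kind. The absence of signaling forks says:

**(A)** If $(\ell,u)$ is audited and $\{\ell,u\}\subseteq U_j$, then every agent that observes $j$ observes $u$.

*Step 1: every view has the form $O_i$.* Suppose that $u\in U_j\setminus O_j$, and choose $\ell\in\mathcal I_j^S$ with $u\in O_\ell$. Then $\{\ell,u\}\subseteq O_\ell\subseteq U_j$. Agent $j$ observes $j$ but not $u$, so by (A) the pair $(\ell,u)$ is not audited. Hence $U_j=O_\ell$.

*Step 2.* We show:

**(B)** If $(\ell,u)$ is audited and $\{\ell,u\}\subseteq O_p$, then every $f\in O_p$ observes $u$.

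Suppose that $u\notin O_f$. Applying (A) with $j=\ell$ and with $j=p$ gives $\ell,p\notin O_f$. If $p\notin O_\ell$, then $\ell,f,p$ form a silent fork. If $f\in O_\ell$, we get a silent fork with $\ell$ in the role of $p$. So $\ell$ observes $p$ but not $f$. Now $(f,f)$ is audited, because $O_p$ contains both $f$ and $\ell\notin O_f$. This contradicts (A) for the pair $(f,f)$ with $j=p$.

*Step 3.* Let $x$ belong to two different views. We show:

(a) every agent that shares a view with $x$ observes $x$;

(b) if $y$ observes $x$, then every agent that observes $y$ observes $x$.

If $(x,x)$ is audited, then (a) follows from Step 1 and (B), and (b) follows from (A) with $j=y$.

Otherwise every view containing $x$ is a subset of $O_x$. By Step 1, there is an agent $\ell$ with $x\in O_\ell\subsetneq O_x$. The pair $(\ell,x)$ is audited, and (B) with $p=x$ gives (a). For (b), note that $O_y\subseteq O_x$. If equality holds, apply (A) to $(\ell,x)$ with $j=y$. If not, the pair $(y,x)$ is audited, and we apply (A) to it with $j=y$.

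*Step 4.* By Step 1, (a) and (b), any view that meets a view containing $x$ also contains $x$. For an edge $(i,j)$ of $\mathcal G_{SO}$, the view $U_j$ meets both $O_i$ and $O_j$. So $i$ observes $x$ if and only if $j$ does. All agents in the component of $x$ therefore observe $x$, and $x$ lies in every view of that component. Hence (C3) holds. ∎
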